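# On Treewidth and the Dimension of Marginals That Determine Undirected Graphical Belief Function Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability distribution that factorizes on an undirected graph is determined by its clique marginals. This paper finds what replaces this fact in the Dempster-Shafer theory. The marginals of dimension at most $k$ determine all undirected graphical belief function models on a graph $G$, for all finite state spaces, if and only if $k$ exceeds the treewidth of $G$. Otherwise, for suitable state spaces, two models on $G$ share all these marginals and yet give belief arbitrarily close to one to complementary events. In the worst case, therefore, no composition operator or fitting procedure can work with marginals of lower dimension than an optimal triangulation uses. On suitable graphs, such pairs exist with polynomially many (in $k$) binary variables and factors of at most three variables. For non-dogmatic models, the marginals for the nodes together with their neighbors always suffice, but the clique marginals suffice only for decomposable graphs.

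**Keywords:** joint belief functions, undirected graphical models, compositional models, marginals, treewidth, Dempster's combination rule, secret sharing

## 1. Introduction

A Markov network can be specified by its factors or by its clique marginals. The second description is unambiguous on every graph, decomposable or not. This fact goes back to Birch [2]. It underlies maximum likelihood estimation in log-linear models and the use of iterative proportional fitting [4, 5]. In this paper, we ask which marginals are needed to specify an undirected graphical model in the Dempster-Shafer (D-S) theory of belief functions.

The question is central to compositional models [11, 12], which assemble a joint belief function from low-dimensional marginals. Jiroušek, Kratochvíl, and Shenoy [10] compared these models with graphical models. To convert an undirected model, they triangulate its graph and compose the marginals for the enlarged cliques, provided that the compositions exist [10, Proposition 12]. They observe that no other general way of using such a model is commonly known. Triangulation is expensive: on an $\ell\times\ell$ grid, it replaces pairs of variables by sets of at least $\ell+1$ variables. The probabilistic case suggests that a better operator, or an iterative procedure, might avoid this cost. Jiroušek and Kratochvíl [9] proposed iterative fitting based on Dempster's rule and left its behavior open.

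We show that, in the worst case, the cost cannot be avoided. If arbitrary finite state spaces are allowed, the least dimension of marginals that determines all models on a graph is exactly its treewidth plus one (Theorem 9). Below this dimension, two models with identical marginals can be almost certain of complementary events. For every $k$, such a pair with identical $k$-dimensional marginals also exists with polynomially many binary variables and three-dimensional factors, on a graph that we construct (Theorem 11). Both constructions use dogmatic belief functions, which give no mass to the whole state space. For non-dogmatic models, the treewidth formula does not hold, but Birch's theorem still fails on every non-decomposable graph (Theorem 12). All factors in these constructions are non-negative.

The sufficiency of a triangulation is essentially known. It follows from the removal calculus of [19]; see also [10, 13, 14]. The necessity statements are, to our knowledge, new. Their closest analog is the theorem of Atserias, Bulatov, and Dalmau [1] that treewidth governs the power of local consistency in constraint satisfaction. That theorem concerns the existence of a global solution, whereas ours concerns uniqueness, which does hold for constraints. Our proofs use the bramble theorem of Seymour and Thomas [17] and ideas from secure multiparty computation [3, 6, 7], which are credited where they appear.

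Section 2 fixes the notation, and Section 3 proves that a triangulation suffices. Section 4 exhibits evidence that changes a joint belief function but none of its proper marginals. Section 5 produces this effect with two-dimensional factors, and Section 6 derives the main theorem. Sections 7 and 8 treat binary variables and non-dogmatic models.

## 2. Basic Notions of D-S Belief Function Theory

Each variable $X$ has a finite nonempty state space $\Omega_X$. For a set $r$ of variables, $\Omega_r$ is the product of their state spaces, and $\Omega_\emptyset$ has one element. The projection of $\mathsf a\subseteq\Omega_r$ to $s\subseteq r$ is written $\mathsf a^{\downarrow s}$. The *join* $\mathsf a\bowtie\mathsf b$ of $\mathsf a\subseteq\Omega_r$ and $\mathsf b\subseteq\Omega_s$ consists of the states in $\Omega_{r\cup s}$ that project into both sets. We write $[\,\cdot\,]$ for the indicator of a condition.

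For bookkeeping, it is convenient to allow unnormalized and signed masses. A *mass function* for $r$ is any real function $\mu$ on the nonempty subsets of $\Omega_r$. Its *total*, its *commonality function*, and its *marginal* for $s\subseteq r$ are

$$|\mu|=\sum_{\mathsf a}\mu(\mathsf a),\qquad Q_\mu(\mathsf c)=\sum_{\mathsf a\supseteq\mathsf c}\mu(\mathsf a),\qquad \mu^{\downarrow s}(\mathsf b)=\sum_{\mathsf a:\ \mathsf a^{\downarrow s}=\mathsf b}\mu(\mathsf a).$$

The values of $Q_\mu$ on nonempty sets determine $\mu$. The *dimension* of $\mu^{\downarrow s}$ is the number of variables in $s$.

A non-negative mass function $m$ with total one is a *basic probability assignment* (BPA). Its *focal elements* are the sets with positive mass, and its belief function is $Bel_m(\mathsf c)=\sum_{\mathsf a\subseteq\mathsf c}m(\mathsf a)$. It is *Bayesian* if its focal elements are singletons, *deterministic* if it has one focal element, and *non-dogmatic* if $m(\Omega_r)>0$. We denote by $\iota$ the *vacuous* BPA, which puts unit mass on the whole state space, and by $\delta_a$ the unit mass on $\{a\}$.

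The *product* of $\mu$ for $r$ and $\nu$ for $s$ is the mass function for $r\cup s$ given by

$$(\mu\cdot\nu)(\mathsf c)=\sum_{\mathsf a\bowtie\mathsf b=\mathsf c}\mu(\mathsf a)\,\nu(\mathsf b),\qquad \mathsf c\ne\emptyset.$$

Dempster's combination $\oplus$ is the product divided by its total, and is defined when this total is positive. The product is bilinear, commutative, and associative. For nonempty $\mathsf c$, it satisfies [18, 20]

$$Q_{\mu\cdot\nu}(\mathsf c)=Q_\mu(\mathsf c^{\downarrow r})\,Q_\nu(\mathsf c^{\downarrow s}),\tag{1}$$

$$(\mu\cdot\nu)^{\downarrow t}=\mu^{\downarrow r\cap t}\cdot\nu^{\downarrow s\cap t}\qquad\text{if } r\cap s\subseteq t\subseteq r\cup s.\tag{2}$$

Both identities are immediate for deterministic BPAs and extend by bilinearity. A mass function is extended to additional variables by multiplying it by $\iota$.

## 3. Undirected Graphical Models and Their Marginals

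Let $G=(V,E)$ be a finite undirected graph whose nodes are variables. We use the models of [10, Definition 11], identified with the joint BPAs that they represent.

**Definition 1** *A BPA for $V$ is a* model on $G$ *if it is a Dempster's combination of BPAs for the cliques of $G$.*

Equivalently, a model is a normalized nonzero product of non-negative mass functions, called *factors*, each defined for a complete set of nodes.

**Definition 2** *A system $\mathcal H$ of subsets of $V$* determines the models on $G$ *if, for every choice of state spaces, any two models on $G$ with the same marginals for all members of $\mathcal H$ are equal.*

**Remark.** The cliques determine the Bayesian models. Indeed, suppose that distributions $p,p'$ factorize on $G$ and have the same clique marginals. Each is positive exactly where all these marginals are positive. On this set, $\log(p/p')$ is a sum of functions on cliques. Hence $\sum(p-p')\log(p/p')=0$, which forces $p=p'$. The cliques also determine the deterministic models, because the focal element of such a model is the join of its clique projections.

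For a BPA $m$ for $V$ and a nonempty $\mathsf c\subseteq\Omega_V$, abbreviate $Q_{m^{\downarrow r}}(\mathsf c^{\downarrow r})$ to $Q_r(\mathsf c)$. The next two assertions are essentially known [10, 19]. We prove them because we do not assume that conditional BPAs exist.

**Proposition 3** *Let $m$ be a model on $G$, and suppose that $r\cap s$ separates $r\setminus s$ from $s\setminus r$ in $G$. Then $Q_{r\cup s}\,Q_{r\cap s}=Q_r\,Q_s$.*

**Proof** Put $t=r\cap s$. Let $r'$ consist of $t$ and the components of $G-t$ that meet $r$. Let $s'$ consist of $t$ and the other components. Every clique lies in $r'$ or $s'$, so $m=\mu\cdot\nu$ with $\mu$ for $r'$ and $\nu$ for $s'$. By Equation (2), the marginals of $m$ for $r\cup s$, $t$, $r$, and $s$ are, respectively,

$$\mu^{\downarrow r}\cdot\nu^{\downarrow s},\qquad \mu^{\downarrow t}\cdot\nu^{\downarrow t},\qquad \mu^{\downarrow r}\cdot\nu^{\downarrow t},\qquad \mu^{\downarrow t}\cdot\nu^{\downarrow s}.$$

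Now apply Equation (1). ∎

A graph is *decomposable* if it has no chordless cycle of length at least four. A *triangulation* of $G$ is a decomposable supergraph on the same nodes. The *treewidth* $\mathrm{tw}(G)$ is the least $w$ such that some triangulation has no clique with more than $w+1$ nodes.

**Proposition 4** *The cliques of any triangulation of $G$ determine the models on $G$.*

**Proof** Order these cliques $q_1,\dots,q_\ell$ to have the running intersection property, and put $r_j=q_1\cup\dots\cup q_j$. The set $t_j=r_{j-1}\cap q_j$ separates $r_{j-1}\setminus q_j$ from $q_j\setminus r_{j-1}$ in the triangulation, and hence in $G$. By Proposition 3,

$$Q_{r_j}(\mathsf c)=Q_{r_{j-1}}(\mathsf c)\,Q_{q_j}(\mathsf c)\,/\,Q_{t_j}(\mathsf c)$$

whenever the denominator is positive. Otherwise $Q_{r_j}(\mathsf c)=0$, since $0\le Q_{r_j}\le Q_{t_j}$. By induction, the given marginals determine $Q_V$. ∎

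## 4. Evidence That Leaves the Marginals Unchanged

Let $Z$ be a variable with $N\ge2$ states. Let $\pi$ put unit mass on each singleton, and let $\tau=\iota-\pi$. Then $\pi\cdot\pi=\pi$, $\pi\cdot\tau=0$, and $\tau\cdot\tau=\tau$. For real $x$, define

$$g(x)=\pi+x\tau=x\iota+(1-x)\pi.$$

This mass function is non-negative for $0\le x\le1$, and

$$g(x)\cdot g(y)=g(xy),\qquad |g(x)|=N-(N-1)x.\tag{3}$$

We call a variable used in this way a *switch*: $g(1)$ is vacuous, whereas $g(0)$ is proportional to the uniform distribution. A subscript on $g$ identifies the switch.

**Example 1** *Consider two switches with three states each. Let $m$ be proportional to $\iota\cdot\iota+\pi\cdot\pi$. For each switch, combine $m$ with the BPA proportional to $g(3/4)$, which gives $1/2$ to the whole space and $1/6$ to each singleton. Table 1 shows the result $m'$. Although $m'\neq m$, each one-dimensional marginal of either BPA gives $1/10$ to the whole space and $3/10$ to each singleton.*

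Table 1: The BPAs of Example 1

| Type of set | Number of sets | $m$ | $m'$ |
|---|---|---|---|
| $\Omega\times\Omega$ | 1 | 18/180 | 9/180 |
| $\Omega\times\{z\}$ or $\{z\}\times\Omega$ | 6 | 0 | 3/180 |
| singleton | 9 | 18/180 | 17/180 |

By the argument in the Remark, this cannot happen to a probability distribution multiplied by positive one-dimensional factors. For belief functions, it can happen to all proper marginals of any number of variables.

**Proposition 5** *Let $n\ge2$, and let $Z_1,\dots,Z_n$ be switches with $N=4^{n+1}+1$ states. There are positive integers $F(\beta)$, $\beta\in\{0,1\}^n$, with the following property. If*

$$K_x=\sum_\beta F(\beta)\prod_{i=1}^n g_i(x\beta_i),$$

*then $K_1-\frac12K_{1/2}$ is nonzero, but its marginal for any $n-1$ of the switches is zero.*

**Proof** Put $\lambda=N/(N-1)$, so that $1<\lambda\le4/3$ and $|g(\lambda)|=0$. Let $|\beta|$ be the number of ones in $\beta$, and define

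$$f_y(\beta)=y^{|\beta|}(1-y)^{n-|\beta|},\qquad F(\beta)=\sum_{j\ge0}2^{-j}f_{\lambda2^{-j}}(\beta).$$

All terms with $j\ge1$ are positive, and the term with $j=1$ is at least $\frac12\,3^{-n}$. The term with $j=0$ can be negative only if $|\beta|<n$. In that case, its absolute value is at most $\lambda^{n-1}/(N-1)\le\frac3{16}\,3^{-n}$. Thus $F(\beta)>0$.

Since $g$ is affine, $\sum_\beta f_y(\beta)\prod_i g_i(x\beta_i)=\prod_i g_i(xy)$. Therefore,

$$K_1-\tfrac12K_{1/2}=\sum_{j\ge0}2^{-j}\prod_i g_i(\lambda2^{-j})-\sum_{j\ge1}2^{-j}\prod_i g_i(\lambda2^{-j})=\prod_i g_i(\lambda).$$

This mass function is nonzero, and marginalizing out any switch produces the factor $|g(\lambda)|=0$.

Finally, expanding $f_y$ in powers of $y$ expresses $F(\beta)$ as a finite sum of geometric series with rational terms. So $F$ is rational, and we multiply it by a common denominator. ∎

Notice that $K_x=K_1\cdot\prod_i g_i(x)$. The two mass functions thus differ only by one-dimensional evidence. However, they share a factor that involves all the variables. We remove it next.

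## 5. Models with Two-Dimensional Factors

The first step concerns only constraints on states. It realizes an arbitrary weight function by pairwise constraints, in such a way that fixing the auxiliary data of some parties does not alter the weights. The method is additive secret sharing as in [6, 7], with parity constraints in the style of Tseitin [22].

**Proposition 6** *Let $n\ge2$, and let $F$ be a nonzero function of bit vectors $b=(b_1,\dots,b_n)$ with non-negative integer values. There are variables $Y_1,\dots,Y_n$, called* parties, *whose states $y_i$ are bit vectors containing $b_i$ as a part, and constraints involving at most two parties each, with the following property.*

*For every nonempty set $H$ of parties, there is a constant $C_H>0$ such that, if the states of the parties outside $H$ satisfy all constraints not involving $H$, then for every choice of $(b_i)_{i\in H}$ they have exactly $C_H F(b)$ extensions that satisfy all constraints.*

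*If $F$ is computed by a Boolean circuit, the constraints can be chosen as quadratic equations over $\mathbb F_2$, with the number of bits and the total length of the equations polynomial in the size of the circuit and the length of $b$.*

**Proof** First we find a system $\Phi(b,w)=0$ of equations of degree at most two over $\mathbb F_2$ that has exactly $F(b)$ solutions $w$ for each $b$. Form a list $b^{(1)},\dots,b^{(L)}$ in which each $b$ occurs $F(b)$ times. For $w\in\mathbb F_2^L$, take the equations

$$w(a)w(a')=0\quad(a\ne a'),\qquad \sum_a w(a)=1,\qquad \sum_a w(a)\,b^{(a)}=b.$$

If a circuit for $F$ is given, use instead a vector $w$ consisting of the binary digits of an integer $v\ge 0$ and the gate values of a circuit that tests $v<F(b)$. Here $v$ has as many digits as the output of $F$. Each gate of fan-in at most two gives one equation, and one more requires the test to succeed. In either case, let $L$ be the length of $w$ and $D$ the number of equations.

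Party $i$ holds $b_i$, a vector $w_i\in\mathbb F_2^L$, and vectors $\rho_{ij}\in\mathbb F_2^D$ for $j\ne i$. As $\Phi$ has degree at most two, we can write

$$\Phi(b,w_1+\dots+w_n)=\sum_{i<j}\varphi_{ij}(b_i,w_i,b_j,w_j).$$

The constraints are

$$\rho_{ij}+\rho_{ji}=\varphi_{ij}(b_i,w_i,b_j,w_j)\qquad(i<j),\tag{4}$$

$$\sum_{j\ne i}\rho_{ij}=0\qquad(i=1,\dots,n).\tag{5}$$

The sum of all of them is the equation $\Phi(b,\sum_i w_i)=0$.

Fix the states outside $H$ as in the statement, and fix $b_i,w_i$ for $i\in H$. Equation (4) determines $\rho_{ij}$ for $i\in H$, $j\notin H$, and leaves one free vector for each pair inside $H$. In terms of these free vectors, the equations (5) for $i\in H$ have as their coefficient matrix the incidence matrix of the complete graph on $H$. Over $\mathbb F_2$, the only linear dependence among its rows is that they sum to zero.

Hence these equations are solvable if and only if $\Phi(b,\sum_i w_i)=0$, and then the number of solutions depends only on $|H|$ and $D$. Exactly $2^{L(|H|-1)}F(b)$ choices of $(w_i)_{i\in H}$ meet this condition. ∎

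We cannot simply let party $i$ hold the bit $\beta_i$ of Proposition 5, because a marginal would then show both $\beta_i$ and its switch. Instead, we distribute each $\beta_i$ among all parties as a parity, and provide a separate switch for every way in which this parity can be odd.

**Proposition 7** *For every $n\ge2$ and $\varepsilon>0$, there are variables $X_1,\dots,X_n$ and two different BPAs $m,m'$ for them such that*

1. *each is a Dempster's combination of BPAs for at most two variables;*
2. *their marginals for any $n-1$ variables coincide;*
3. *for some event $\mathsf e$ with complement $\bar{\mathsf e}$, $Bel_m(\mathsf e)\ge1-\varepsilon$ and $Bel_{m'}(\bar{\mathsf e})\ge1-\varepsilon$.*

**Proof** Take $N$, $F$, and $K_x$ from Proposition 5. Let $b=(b_{ij})$ be an $n\times n$ matrix of bits. Denote its $i$-th row by $b^i$ and the parity of that row by $\beta_i$. Apply Proposition 6 to the function $b\mapsto F(\beta)$, with party $j$ holding the $j$-th column. Let $\mathcal Y$ be the set of states that satisfy all constraints.

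For each $i$ and each $h\in\{0,1\}^n$ of odd parity, introduce a switch $Z_{i,h}$ with $N$ states. Let $X_i$ be the compound variable consisting of $Y_i$ and all $Z_{i,h}$. For $x\in[0,1]$, put

$$\mu_x=\sum_{y\in\mathcal Y}\delta_y\cdot\prod_{i,h}g_{i,h}\bigl(x\,[b^i=h]\bigr),\tag{6}$$

where $b$ is the matrix contained in $y$. This is a nonzero, non-negative mass function. Let $m$ and $m'$ be the normalizations of $\mu_1$ and $\mu_{1/2}$.

*Factorization.* By Equation (3), $\mu_x$ is the product of the following non-negative factors:

- for each pair of parties, the mass function with unit mass on each singleton that satisfies their constraints;
- for all $i,h,j$, the mass function $\sum_{y_j}\delta_{y_j}\cdot g_{i,h}([b_{ij}=h_j])$;
- for all $i,h$, the mass function $g_{i,h}(x)$.

Each involves at most two of the variables $X_1,\dots,X_n$.

*Marginals.* Fix $\ell$, and group the terms of Equation (6) by the states $y_{-\ell}$ of the parties other than $\ell$. Within a group, only column $\ell$ of $b$ varies, and its values correspond bijectively to the vectors $\beta$. For each $i$, exactly one odd vector $h(i)$ agrees with $b^i$ outside position $\ell$. The indicator $[b^i=h]$ equals $\beta_i$ for $h=h(i)$ and vanishes for every other odd $h$.

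By Proposition 6 with $H=\{\ell\}$, marginalizing out $Y_\ell$ turns the group into

$$C_{\{\ell\}}\;\delta_{y_{-\ell}}\cdot K_x\bigl(Z_{1,h(1)},\dots,Z_{n,h(n)}\bigr)\cdot\prod_{i}\prod_{h\ne h(i)}g_{i,h}(0).$$

Marginalizing out $X_\ell$ also removes $Z_{\ell,h(\ell)}$. By Proposition 5, the group then contributes equally to $\mu_1$ and to $\frac12\mu_{1/2}$. These two mass functions therefore have the same marginals for any $n-1$ variables. In particular, they have the same total, and the second property follows.

*Separation.* The marginals $p,p'$ of $m,m'$ for $Y_1,\dots,Y_n$ are Bayesian. On $\mathcal Y$, they are proportional to $\prod_i(N-(N-1)x\beta_i)$ with $x=1$ and $x=\frac12$, respectively. Their ratio $p'/p$ is proportional to $((N+1)/2)^{|\beta|}$. Every $\beta$ occurs in $\mathcal Y$, so $p\ne p'$.

Now take the product of $R$ independent copies of each BPA, and merge all copies of $X_i$ into one variable. The first two properties are preserved. For large $R$, the law of large numbers gives an event about the copies of the parties that has probability at least $1-\varepsilon$ under the $R$-fold product of $p$ and at most $\varepsilon$ under that of $p'$. For such events, belief equals probability, which gives the third property. ∎

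## 6. Models on Arbitrary Graphs

Two sets of nodes *touch* if they intersect or an edge joins them. A *bramble* is a nonempty system of nonempty connected sets of nodes, any two of which touch. A set of nodes *covers* the bramble if it meets every member.

Seymour and Thomas [17] proved that $\mathrm{tw}(G)\ge k$ if and only if $G$ has a bramble that no set of at most $k$ nodes covers. We spread each variable of Proposition 7 over one member of a bramble. This device is familiar from constraint satisfaction; see, e.g., [15].

**Proposition 8** *For every bramble in $G$ and every $\varepsilon>0$, there are state spaces and models $\hat m,\hat m'$ on $G$ such that $\hat m^{\downarrow r}=\hat m'^{\downarrow r}$ whenever $r$ does not cover the bramble, while $Bel_{\hat m}(\mathsf e)\ge1-\varepsilon$ and $Bel_{\hat m'}(\bar{\mathsf e})\ge1-\varepsilon$ for some event $\mathsf e$.*

**Proof** Let $s_1,\dots,s_n$ be the members of the bramble, listing the member twice if there is only one. Take $X_1,\dots,X_n$, $m$, and $m'$ from Proposition 7. The variable at node $v$ consists of one copy of $X_i$ for each $i$ with $v\in s_i$. If there is no such $i$, it has a single state.

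For each $i$ and each edge inside $s_i$, take the deterministic factor stating that the two copies of $X_i$ are equal. Place each factor of $m$ for $X_i,X_j$ on copies of these variables that lie at one node or at two adjacent nodes. This is possible because $s_i$ and $s_j$ touch. Place a one-dimensional factor on any copy of its variable. Let $\hat m$ be the resulting model, and define $\hat m'$ likewise.

Let $\Delta$ be the injection that sends a state of $X_1,\dots,X_n$ to the corresponding state of all the copies. Since each $s_i$ is connected, the equality factors jointly restrict the states to the image of $\Delta$. Thus $\hat m$ gives mass $m(\mathsf a)$ to $\Delta(\mathsf a)$ and no mass to other sets. The same holds for $\hat m'$ and $m'$.

The projection $\Delta(\mathsf a)^{\downarrow r}$ depends only on the projection of $\mathsf a$ to $\{X_i:s_i\cap r\ne\emptyset\}$. If $r$ is not a cover, this set has at most $n-1$ elements, so the marginals for $r$ coincide. Finally, take the image under $\Delta$ of the event from Proposition 7. ∎

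**Theorem 9** *Let $G$ be a graph and $k\ge1$. The sets of at most $k$ nodes determine the models on $G$ if and only if $k>\mathrm{tw}(G)$.*

*If $k\le\mathrm{tw}(G)$, then for every $\varepsilon>0$ there are finite state spaces, an event $\mathsf e$, and models $m,m'$ on $G$ with the same marginals of dimension at most $k$, such that*

$$Bel_m(\mathsf e)\ge1-\varepsilon,\qquad Bel_{m'}(\bar{\mathsf e})\ge1-\varepsilon.$$

**Proof** If $k>\mathrm{tw}(G)$, apply Proposition 4 to an optimal triangulation. Otherwise, apply Proposition 8 to a bramble that no set of at most $k$ nodes covers. For $\varepsilon<\frac12$, the two models are different. ∎

**Corollary 10** *Suppose $1\le k\le\mathrm{tw}(G)$. Consider any rule that constructs a joint BPA from $G$, the state spaces, and the marginals of dimension at most $k$. For every $\varepsilon>0$, there are state spaces, a model on $G$, and an event whose belief the rule misses by at least $\frac12-\varepsilon$.*

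**Proof** The rule returns the same BPA for the two models of Theorem 9, whose beliefs in $\mathsf e$ differ by at least $1-2\varepsilon$. ∎

The corollary applies to any composition operator, including those that admit negative intermediate masses. It also applies to iterative fitting and to the maximization of any entropy.

## 7. Models with Binary Variables

The state spaces in the preceding sections are very large. We now show that the same effect occurs in models with a short description.

**Theorem 11** *There is a constant $c$ such that the following holds for all $k\ge1$ and $0<\varepsilon<\frac12$. Put $M=(2k)^c\lceil\ln(1/\varepsilon)\rceil$. There are BPAs $m,m'$ for at most $M$ binary variables such that*

1. *$m$ is a Dempster's combination of at most $M$ BPAs, each for at most three variables, and $m'$ is the combination of $m$ with at most $M$ one-dimensional BPAs;*
2. *their marginals of dimension at most $k$ coincide;*
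3. *$Bel_m(\mathsf e)\ge1-\varepsilon$ and $Bel_{m'}(\bar{\mathsf e})\ge1-\varepsilon$ for some event $\mathsf e$.*

**Proof** Put

$$d=2k+1,\qquad u=1-\frac1d,\qquad \theta=4^{-d}\binom{2d}{d},\qquad S=12d^3,\qquad T=S+d-1.$$

Then $\frac1{3d}\le\theta\le\frac12$. We use $T$ blocks, each consisting of $d^2$ bits and one binary switch.

*Step 1: two distributions for a block.* We need distributions that agree on small sets of bits but treat the all-ones vector $\mathbf 1$ differently. Their existence is a known consequence of lower bounds on approximate degree [3, 16]. The use of squares below follows Kahn, Linial, and Samorodnitsky [8] and Špalek [21].

Choose an integer $\xi\in[-d,d]$ with probability $4^{-d}\binom{2d}{d+\xi}$. Then choose uniformly a vector of $d^2$ bits with exactly $\xi^2$ zeros. Let $\kappa_1$ and $\kappa_0$ be its distributions given that $\xi$ is even and odd, respectively. Each of these events has probability $\frac12$, so

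$$\kappa_1(\mathbf 1)=2\theta,\qquad\kappa_0(\mathbf 1)=0.$$

Given $\xi$, the probability that a specified set of fewer than $d$ bits is all zero is a polynomial in $\xi$ of degree less than $2d$. The weights $(-1)^\xi\binom{2d}{d+\xi}$ annihilate every such polynomial. By inclusion and exclusion, $\kappa_0$ and $\kappa_1$ have the same marginals for fewer than $d$ bits. For $y\in[0,1]$, let $\kappa_y=y\kappa_1+(1-y)\kappa_0$, which we also regard as a Bayesian BPA.

*Step 2: mixing weights.* Define $a_l$ and $\sigma_l$ by

$$\sum_{l=0}^d a_lz^l=\prod_{i=0}^{d-1}(1-u^{-i}z),\qquad \sigma_l=a_l\left(\frac{1-\theta}{1-\theta u^l}\right)^{S},$$

with $\sigma_l=0$ for $l>d$. Substituting $z=u^i$ shows that

$$\sum_l a_lP(u^l)=0\quad\text{for every polynomial $P$ of degree less than $d$.}\tag{7}$$

We have $u^{-i}<3$ for $i<d$, so $|a_l|\le(3d)^l$. For $0\le l\le d$, concavity gives $1-u^l\ge\frac ld(1-u^d)\ge\frac l{2d}$. Hence

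$$\frac{1-\theta}{1-\theta u^l}\le1-\theta(1-u^l)\le e^{-l/(6d^2)}.$$

Consequently, $\sigma_0=1$ and $|\sigma_l|\le(3d\,e^{-2d})^l\le4^{-l}$. It follows that the numbers

$$\alpha_j=2^{-j}\sum_{l\le j}2^l\sigma_l\qquad(j\ge0)$$

are positive. With $\alpha_{-1}=0$, they satisfy $\alpha_j-\frac12\alpha_{j-1}=\sigma_j$.

*Step 3: equality of marginals.* Let $b^i$ be the bit vector of block $i$, and let $g_i$ refer to its switch. Put

$$F(b)=\sum_{j\ge0}\alpha_j\prod_{i=1}^T\kappa_{u^j}(b^i),\qquad \nu_x=\sum_bF(b)\,\delta_b\cdot\prod_{i=1}^Tg_i\bigl(x\,[b^i=\mathbf 1]\bigr).$$

Thus $\nu_x$ is a sum over $j$, with weights $\alpha_j$, of products over the blocks. In the $j$-th product, each block carries the mass function

$$\kappa_{u^j}\cdot\pi+2\theta xu^j\,\delta_{\mathbf 1}\cdot\tau.$$

Its total is $2(1-\theta xu^j)$. By Step 1, its marginal for the switch and fewer than $d$ bits is an affine function of the single number $xu^j$.

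Let $r$ consist of the switches of $d-1$ blocks and fewer than $d$ bits from each of these blocks. The other $S$ blocks contribute only their totals. Therefore,

$$\nu_x^{\downarrow r}=\sum_j\alpha_j(1-\theta xu^j)^S\,P(xu^j),$$

where $P$ is a polynomial of degree less than $d$ whose coefficients are mass functions independent of $x$ and $j$. By Equation (7),

$$\bigl(\nu_1-\tfrac12\nu_u\bigr)^{\downarrow r}=\sum_j\sigma_j(1-\theta u^j)^SP(u^j)=(1-\theta)^S\sum_l a_lP(u^l)=0.\tag{8}$$

*Step 4: a detectable difference.* Let $p_x$ be the probability of $b^i=\mathbf 1$ under the normalized marginal of $\nu_x$ for the bits. It does not depend on $i$. The normalized marginal for switch $i$ gives mass $p_x\,x/(2-x)$ to the whole state space. By Equation (8), this mass is the same for $x=1$ and $x=u$. Thus

$$p_u=p_1\,\frac{d+1}{d-1}.$$

Put $A_j=\alpha_j(1-\theta u^j)^T$. The expression for the blocks in Step 3 gives

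$$p_1=\frac{\sum_jA_j\,\theta u^j/(1-\theta u^j)}{\sum_jA_j}\ge\theta\,\frac{\sum_jA_ju^j}{\sum_jA_j}.$$

Let $J$ be the least index with $u^J\le1/T$. Since $u^{d-1}>\frac13$, we have $J\ge d$, and so $\alpha_{j+1}=\alpha_j/2$ for $j\ge J$. Hence $\sum_{j>J}A_j\le\alpha_J$, whereas $A_J\ge\alpha_J(1-\theta)\ge\alpha_J/2$. The indices $j\le J$ therefore carry at least a third of $\sum_jA_j$, and they satisfy $u^j\ge1/(2T)$. We conclude that

$$p_1\ge\frac{\theta}{6T},\qquad p_u-p_1\ge\frac1{9d^2T}.\tag{9}$$

*Step 5: small factors.* The product $\prod_i\kappa_y(b^i)$ is a polynomial in $y$ of degree at most $T$. Its coefficients are integer multiples of $(4^d\,(d^2)!)^{-T}$. Moreover, for $0\le i\le T$,

$$\sum_j\alpha_ju^{ji}=\frac{\sum_{l\le d}\sigma_lu^{li}}{1-u^i/2}$$

is a rational number whose length is polynomial in $k$. So a fixed positive multiple of $F$ is integer-valued and computable in time polynomial in $k$, and hence by a circuit of polynomial size.

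Apply Proposition 6 to this multiple, with a separate party for each bit of $b$. Let $\mathcal Y$ be the resulting set of solutions, and put

$$\mu_x=\sum_{y\in\mathcal Y}\delta_y\cdot\prod_ig_i\bigl(x\,[b^i=\mathbf 1]\bigr).$$

Treat every bit of every party as a separate variable with the factor $\pi$. Evaluate each constraint by a circuit of fan-in two, adding a binary variable for each gate. Each gate, and each requirement on an output, is expressed by a Bayesian factor for at most three variables. Connect each bit of $b^i$ to switch $i$ by the factor $\delta_0\cdot g_i(0)+\delta_1\cdot g_i(1)$. Together with the factors $g_i(x)$, these polynomially many factors multiply, up to a constant, to $\mu_x$ extended by the gate values.

Every variable is either a switch or a function of at most two parties. Any $k$ variables thus involve at most $2k=d-1$ parties and at most $d-1$ blocks. Let $H$ be the set of the remaining parties. By Proposition 6, the marginal of $\mu_x$ for the parties and switches involved arises from the corresponding marginal of $\nu_x$ as follows. Multiply it by $C_H$, and replace each state of the retained bits of $b$ by the sum of all states of their parties that extend it and satisfy the constraints not involving $H$.

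This operation is linear and independent of $x$, and so is passing to the $k$ chosen variables. By Equation (8), the models for $x=1$ and $x=u$ have the same marginals of dimension at most $k$.

Finally, Proposition 6 with all parties in $H$ shows that $\mu_x$ and $\nu_x$ induce the same distribution of $b$. Take $R=\lceil2(9d^2T)^2\ln(1/\varepsilon)\rceil$ independent copies of each model. The marginals of dimension at most $k$ still coincide. Let $\mathsf e$ be the event that the fraction of all-ones blocks, over all copies, is less than $(p_1+p_u)/2$. Equation (9) and Hoeffding's inequality, applied to the $R$ copies, give the third property. ∎

For fixed $\varepsilon$, models with $n$ binary variables and three-dimensional factors can thus require marginals of dimension $n^{\Omega(1)}$. For probability distributions with factors on the same triples, the marginals for those triples suffice.

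## 8. Non-Dogmatic Models

The preceding constructions use Bayesian and deterministic factors. For non-dogmatic models, the required dimension can be much smaller than the treewidth. The clique marginals nevertheless remain insufficient. The proof of the first part below adapts the usual argument that full conditionals determine a positive distribution.

**Theorem 12** *Let $G$ be a graph.*

1. *Two non-dogmatic models on $G$ are equal if, for every node, they have the same marginal for that node together with its neighbors.*
2. *The clique marginals determine the non-dogmatic models on $G$, for all state spaces, if and only if $G$ is decomposable.*

**Proof** Let $m,m'$ be as in the first statement. Their commonality functions $Q,Q'$ are positive. For a node $X$, apply Proposition 3 with $s=V\setminus\{X\}$ and with $r$ consisting of $X$ and its neighbors. It gives $Q'_V/Q_V=Q'_s/Q_s$. So this ratio does not change when $\mathsf c$ is replaced by $\mathsf c^{\downarrow s}\times\Omega_X$. Making this replacement for every node in turn transforms any nonempty $\mathsf c$ into $\Omega_V$. The ratio is therefore constant, and normalization gives $m=m'$.

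In the second statement, sufficiency is Proposition 4. Suppose that $G$ has a chordless cycle $W,Z_1,U_1,\dots,U_j,Z_2$, where $j\ge1$. Every clique meets the cycle in at most two adjacent nodes. Making all other variables vacuous, it suffices to construct two different non-dogmatic models on the cycle with the same edge marginals.

Take $N$ and $K=K_1$ from Proposition 5 with $n=2$. Let $W$ be binary, and give the other nodes of the cycle $N$ states. On each of the $j$ edges of the path from $Z_1$ to $U_j$, use the BPA with mass $\gamma>0$ on the whole space and $1-\gamma$ on the diagonal. Put $\eta=1-(1-\gamma)^j$. On the edge $U_jZ_2$, with $U_j$ in the role of $Z_1$, use

$$\tilde K=\frac{K-\eta\,\iota\cdot K^{\downarrow Z_2}}{1-\eta}.$$

The function $K$ is positive on every rectangle whose sides are singletons or whole spaces, and $\iota\cdot K^{\downarrow Z_2}$ is supported on such rectangles. For small $\gamma$, the function $\tilde K$ is thus non-negative and positive on the whole space.

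Let $P$ be the product of these factors. The diagonals are all selected with total weight $1-\eta$, and any other selection leaves $Z_1$ unconstrained. Since $\tilde K^{\downarrow Z_2}=K^{\downarrow Z_2}$,

$$P^{\downarrow\{Z_1,Z_2\}}=(1-\eta)\tilde K+\eta\,\iota\cdot\tilde K^{\downarrow Z_2}=K.$$

Put $\psi_i=g_i(\frac12)/\sqrt2$ and $P'=P\cdot\psi_1\cdot\psi_2$. The marginal of $P'$ for $\{Z_1,Z_2\}$ is $\frac12K_{1/2}$. By Proposition 5, $P\ne P'$, but their marginals for $Z_1$ coincide, as do those for $Z_2$.

On the edge $WZ_i$, use the factor

$$\delta_0\cdot\iota+\delta_1\cdot\psi_i+\tfrac14\,\tau\cdot\iota=\tfrac14\,\iota\cdot\iota+\tfrac34\,\delta_0\cdot\iota+\delta_1\cdot\bigl(\psi_i-\tfrac14\iota\bigr),$$

where the first term of each product refers to $W$. It is non-negative because $1/(2\sqrt2)>1/4$. For $W$, the mass functions $\delta_0,\delta_1,\tau$ are idempotent, and their pairwise products vanish. The product of all factors on the cycle is therefore

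$$\delta_0\cdot P+\delta_1\cdot P'+\tfrac1{16}\,\tau\cdot P.$$

Exchanging the two states of $W$ gives a second product with the same total. Both normalize to non-dogmatic models, since every factor is positive on its whole state space. The difference of the two products is

$$(\delta_0-\delta_1)\cdot(P-P')\ne0.$$

Its marginal vanishes for every set that omits $W$, because $|\delta_0-\delta_1|=0$. It also vanishes for $\{W,Z_i\}$, because $(P-P')^{\downarrow Z_i}=0$. ∎

**Example 2** *The $\ell\times\ell$ grid, $\ell\ge2$, has treewidth $\ell$. Its Bayesian models are determined by marginals of dimension two. Its non-dogmatic models are determined by marginals of dimension at most five, but not in general by those of dimension two. To determine all its models, dimension $\ell+1$ is necessary and sufficient.*

## 9. Summary, Conclusions, and Open Problems

In probability theory, triangulation is a computational device, since the original clique marginals already identify the model. In the D-S theory, the larger marginals can carry information that no collection of smaller ones contains. Theorem 9 shows that the conversion in [10], applied to an optimal triangulation, uses the least dimension that works for all models on the graph. Theorem 11 shows that the obstacle also arises for compactly described models with binary variables.

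The cause is the interaction of two kinds of factors, each of which alone satisfies Birch's theorem. Bayesian factors can hide a quantity from small sets of variables. The conflict in Dempster's rule, expressed by the total in Equation (3), then allows one-dimensional evidence to reweight that hidden quantity.

Our lower bounds are worst-case statements. They do not say that a typical model is ambiguous. The following questions remain open:

- Which systems $\mathcal H$, other than all sets of a given size, determine the models on a graph? By Proposition 4, it suffices that $\mathcal H$ contain the cliques of a triangulation. By Proposition 8, it is necessary that every bramble be covered by some member of $\mathcal H$.
- What is the exact dimension needed for the non-dogmatic models on a given graph? Theorem 12 bounds it by the maximum degree plus one.
- Can the number of binary variables in Theorem 11 be made linear in $k$?

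## References

[1] A. Atserias, A. Bulatov, and V. Dalmau. On the power of $k$-consistency. In *Automata, Languages and Programming (ICALP 2007)*, pages 279–290. Springer, 2007.

[2] M. W. Birch. Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society, Series B*, 25(1):220–233, 1963.

[3] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Advances in Cryptology (CRYPTO 2016)*, pages 593–618. Springer, 2016.

[4] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

[5] J. N. Darroch, S. L. Lauritzen, and T. P. Speed. Markov fields and log-linear interaction models for contingency tables. *Annals of Statistics*, 8(3):522–539, 1980.

[6] O. Goldreich, S. Micali, and A. Wigderson. How to play any mental game. In *Proceedings of the 19th ACM Symposium on Theory of Computing*, pages 218–229, 1987.

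[7] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *Advances in Cryptology (CRYPTO 2003)*, pages 463–481. Springer, 2003.

[8] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16(4):465–477, 1996.

[9] R. Jiroušek and V. Kratochvíl. On open problems connected with application of the iterative proportional fitting procedure to belief functions. In *Proceedings of ISIPTA 2013*, Compiègne, France, 2013.

[10] R. Jiroušek, V. Kratochvíl, and P. P. Shenoy. On the relationship between graphical and compositional models for the Dempster-Shafer theory of belief functions. *Proceedings of Machine Learning Research*, 215:259–269, 2023.

[11] R. Jiroušek and P. P. Shenoy. Compositional models in valuation-based systems. *International Journal of Approximate Reasoning*, 55(1):277–293, 2014.

[12] R. Jiroušek, J. Vejnarová, and M. Daniel. Compositional models for belief functions. In *Proceedings of ISIPTA 2007*, pages 243–252, 2007.

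[13] M. A. Kłopotek. Beliefs in Markov trees – from local computations to local valuation. arXiv:1704.03723, 2017.

[14] S. L. Lauritzen and F. V. Jensen. Local computation with valuations from a commutative semigroup. *Annals of Mathematics and Artificial Intelligence*, 21(1):51–69, 1997.

[15] D. Marx. Can you beat treewidth? *Theory of Computing*, 6:85–112, 2010.

[16] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

[17] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58(1):22–33, 1993.

[18] G. Shafer. *A Mathematical Theory of Evidence*. Princeton University Press, 1976.

[19] P. P. Shenoy. Conditional independence in valuation-based systems. *International Journal of Approximate Reasoning*, 10(3):203–234, 1994.

[20] P. P. Shenoy and G. Shafer. Axioms for probability and belief-function propagation. In *Uncertainty in Artificial Intelligence 4*, pages 169–198. North-Holland, 1990.

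[21] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[22] G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, pages 115–125. Consultants Bureau, 1970.
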